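# Bayesian quantile regression with a discontinuous likelihood: localization, coverage and mixing at a fixed number of quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly interpolated density (LID) method of Feng, Chen and He estimates several regression quantiles jointly, using a working likelihood that jumps across the quantile planes. We study the width of the posterior for general likelihoods with such jumps. We assume a compact parameter set of fixed dimension, separated planes, an identifiable working model with a nondegenerate jump, and a true conditional density that is locally bounded above and below. Then, for every prior, the posterior of the plane lies within $O_P(1/n)$ of a data-dependent point. The true density need not have a jump, and the best-fitting parameter need not be unique.

For LID we assume further that the covariates are bounded, the truth is smooth with finite variance, the prior density is bounded above and below, and the best-fitting parameters are interior. Credible intervals then have length of exact order $1/n$, and their coverage of any fixed value tends to zero. With continuous covariates, every sampler that updates one coordinate at a time has worst-case mixing time at least $\exp(n^{1/3-o(1)})$, with probability tending to one. The exponent $1/3$ is attained when the expected log-likelihood is strongly concave on a box.

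## 1. Introduction

Linear quantile regression (Koenker and Bassett [16]) describes a response $y$ through its conditional quantiles,

$$Q_{y}(\tau\mid x)=x^T\beta(\tau),\qquad x\in\mathbb R^p. \tag{1.1}$$

When (1.1) is imposed at finitely many levels $\tau_1<\dots<\tau_m$, it does not determine a likelihood, and a Bayesian analysis has to supply one. Yu and Moyeed [22] used the asymmetric Laplace density at a single level. Feng, Chen and He [8] interpolated linearly between the $m$ quantiles, as Hjort and Walker [11] had done without covariates. They sampled the resulting LID posterior by a coordinatewise Metropolis–Hastings algorithm, and studied its limit as $m\to\infty$ for a fixed sample. In a large data set they found standard errors well below those of ordinary quantile regression. They also reported that the method is expensive to run. It is natural to ask whether the small standard errors reflect real accuracy, and how long the chain has to be.

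These questions fall between two established theories. For a misspecified but locally quadratic likelihood, Kleijn and van der Vaart [15] showed that the posterior has width $n^{-1/2}$. For a discontinuous but correctly specified likelihood, the width is $1/n$; see Chernozhukov and Hong [6]. In both cases the width has the same order as the estimation error. The LID likelihood is both discontinuous and misspecified.

In that situation the maximizer typically has error $n^{-1/3}$; see Kim and Pollard [14], Banerjee and McKeague [3], and Chernoyarov, Kutoyants and Trifonov [5]. Jun, Pinkse and Wan [13] derived limit laws for quasi-posterior means in cube-root problems. Syring and Martin [20] obtained a contraction rate for a Gibbs posterior of this type. For a robust quantile posterior, Han, Kobayashi and Sugasawa [10] proved concentration within a vanishing fraction of the scale on which the maximizer fluctuates. Arguments based on the Gaussian limit of the criterion already point to undercoverage. However, they need a unique population maximizer with curvature, and they do not identify the width of the posterior.

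In this paper we prove three results, with $m$ and $p$ fixed and the parameter confined to a compact set on which the planes are separated.

1. In an identifiable, piecewise Lipschitz working model, a nondegenerate jump forces the posterior of its plane to have width $O_P(1/n)$. This holds for every prior and for every true conditional density that is locally bounded above and below (Theorem 3.1).
2. For LID with bounded covariates, a smooth truth, a regular prior, and interior best-fitting parameters that have such a jump, the order $1/n$ is exact and credible intervals have limiting coverage zero (Theorem 3.2).
3. If the covariates are also continuous, coordinatewise and local samplers need time $\exp(n^{1/3-o(1)})$ from the worst starting point. A matching upper bound holds under strong concavity on a box (Theorem 3.3).

The first result has a one-dimensional precedent in the localization of Sinai's random walk [19], proved by Golosov [9]. In regression the log-likelihood is a field on several dimensions, with jump sizes that depend on the parameter, so the path decompositions of a random walk are unavailable. We instead move observations across a plane, one at a time. The counting is adapted from Lubell's chain argument [17] and from Erdős's use of Sperner's theorem [7]. The aim of separating a winner from its rivals comes from the isolation lemma of Mulmuley, Vazirani and Vazirani [18].

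The third result contrasts with the polynomial mixing bounds of Belloni and Chernozhukov [4] for approximately normal posteriors. Bandeira, Maillard, Nickl and Wang [2] proved exponential lower bounds in growing dimension, and we use the same standard bottleneck inequality. Other effects of rough or multimodal targets are studied in [1, 21]. Here the dimension is fixed, and sampling noise alone creates the bottlenecks.

Section 2 describes the likelihoods and the algorithm, and Section 3 states the theorems. Examples follow in Section 4 and closing remarks in Section 5. The Appendix contains the proofs.

## 2. Methodology

Let $z_1,\dots,z_n$ be independent copies of $z=(w,y)$. Here $y$ is real with conditional density $f(y\mid w)$, and $w$ contains the vector $x\in\mathbb R^p$. Given a working log-likelihood $\ell(\theta;z)$ and a prior $\pi$ on a compact set $\Theta\subset\mathbb R^d$, write

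$$M(\theta)=\sum_{i=1}^n\ell(\theta;z_i),\qquad \Pi(d\theta)\propto e^{M(\theta)}\pi(d\theta).$$

We consider only priors for which the posterior $\Pi$ is almost surely well defined. For a prior on a larger space, $\Pi$ is the posterior conditioned on $\Theta$.

### 2.1. Linearly interpolated density

For LID, $w=x$, the first entry of $x$ is 1, and $\theta=(\beta_1,\dots,\beta_m)$, where $\beta_k$ stands for $\beta(\tau_k)$. Put $q_k=(\beta_{k+1}-\beta_k)/(\tau_{k+1}-\tau_k)$ for $0<k<m$. When exactly $k$ of the numbers $x^T\beta_1,\dots,x^T\beta_m$ are below $y$, the log-likelihood is $\ell=h_k$, where

$$h_0=\log\Big\{\frac{2\tau_1}{\sigma}\phi\Big(\frac{y-x^T\beta_1}{\sigma}\Big)\Big\},\qquad
h_m=\log\Big\{\frac{2(1-\tau_m)}{\sigma}\phi\Big(\frac{y-x^T\beta_m}{\sigma}\Big)\Big\},$$

and $h_k=-\log(x^Tq_k)$ for $0<k<m$. Here $\phi$ is the standard normal density and $\sigma$ is fixed.

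With $e_1$ the first unit vector, define also $q_0=\sigma e_1/\{2\tau_1\phi(0)\}$ and $q_m=\sigma e_1/\{2(1-\tau_m)\phi(0)\}$. As $y$ increases through $x^T\beta_j$, the log-likelihood drops by $\log(x^Tq_j/x^Tq_{j-1})$.

### 2.2. General likelihoods with jumps

More generally, let $\theta=(\beta_1,\dots,\beta_m,\gamma)$, where $\gamma$ is an optional nuisance parameter. Suppose that $\ell=h_k(\theta;w,y)$ when exactly $k$ of the numbers $x^T\beta_1,\dots,x^T\beta_m$ are below $y$. The jump at plane $j$ is

$$a_j(\theta,w)=h_{j-1}(\theta;w,x^T\beta_j)-h_j(\theta;w,x^T\beta_j).$$

### 2.3. Algorithm

The sampler of [8] picks one coordinate of $\theta$ at random, proposes a new value, and applies the Metropolis–Hastings rule. The proposal is uniform on the interval that prevents crossing at the observed covariates, or truncated normal if that interval is unbounded.

We use the name *LID sampler* for any such algorithm whose proposal densities, between points of $\Theta$, are bounded above and away from zero. Under Assumption 3.2 below, the proposals just described have this property with probability tending to one, provided the normal is centered at the current value and has fixed variance.

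The mixing time of a kernel $\mathcal K$ with invariant distribution $\Pi$ is

$$t_{\rm mix}=\min\Big\{t:\ \sup_{\theta\in\Theta}\|\mathcal K^t(\theta,\cdot)-\Pi\|_{\rm TV}\le 1/4\Big\}.$$

## 3. Theoretical properties

### 3.1. Width of the posterior distribution

The first theorem places conditions on only one part of the sample space.

**Assumption 3.1.** There are constants $K\ge1$ and $R>0$, and a set $\mathcal Z_0=\mathcal W_0\times[-R,R]$ of positive probability, such that the following hold for all $w\in\mathcal W_0$ and $\theta,\theta'\in\Theta$.

(i) $|x|\le K$, and $1/K\le f(y\mid w)\le K$ for $|y|\le R$.

(ii) The numbers $-R,x^T\beta_1,\dots,x^T\beta_m,R$ increase with gaps of at least $1/K$.

(iii) Each $h_k$ is bounded by $K$ and is $K$-Lipschitz in $(\theta,y)\in\Theta\times[-R,R]$.

(iv) $\operatorname{Var}\{\ell(\theta;z)-\ell(\theta';z)\mid z\in\mathcal Z_0\}\ge|\theta-\theta'|^2/K$.

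Condition (iv) says that distinct parameters give distinct working likelihoods. It does not say that one of them fits the data better than another.

We call plane $j$ *active* at $\theta$ if

$$P\{w\in\mathcal W_0,\ a_j(\theta,w)\,x^Tv\ne0\}>0\quad\text{for every }v\neq0 .$$

This is an open condition on $\theta$, since it amounts to positivity of the continuous function $\min_{|v|=1}E\{|a_j(\theta,w)x^Tv|;\,w\in\mathcal W_0\}$.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and that plane $j$ is active at every $\theta\in\Theta$. For each $\varepsilon>0$ there are constants $C,c>0$ with the following property. For every $n$ and every prior on $\Theta$ there is a statistic $\hat\beta_j$ such that, for each $L\ge2$,*

$$\Pi\big(n|\beta_j-\hat\beta_j|>r\big)\le Ce^{-(\log r)^2}\quad\text{for all }r\ge L$$

*with probability at least $1-CL^{-1/2+\varepsilon}-Cn^{-c}$. In particular, the posterior standard deviation of each entry of $\beta_j$ is $O_P(1/n)$.*

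Thus the posterior reports the precision that would be appropriate if the true density jumped at the plane, whether or not it does.

### 3.2. Coverage of credible intervals

The remaining two theorems concern LID.

**Assumption 3.2.**

(i) The vector $x$ is bounded, $E(xx^T)$ is nonsingular, and $Ey^2<\infty$.

(ii) The density $f(y\mid x)$ is continuously differentiable in $y$, both $f$ and $\partial f/\partial y$ are bounded, and $E(\partial\log f/\partial y)^2<\infty$. On bounded sets of $y$, $f$ is bounded away from zero uniformly in $x$.

(iii) The set $\Theta$ is compact and convex with nonempty interior. The gaps $x^T(\beta_{k+1}-\beta_k)$ have a positive lower bound over $\Theta$ and the support of $x$.

(iv) The prior has a density that is bounded above and away from zero on $\Theta$.

By Lemma A.3, this implies Assumption 3.1 with $\mathcal W_0$ the support of $x$. Let $\Lambda(\theta)=E\ell(\theta;z)$, and let $\Theta^*$ be the set of its maximizers on $\Theta$. Credible intervals are equal-tailed, at any fixed level in $(0,1)$.

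**Theorem 3.2.** *Suppose that Assumption 3.2 holds.*

*(a) Suppose that every point of $\Theta^*$ is interior to $\Theta$ and has plane $j$ active. Let $I_n$ be the credible interval for $v^T\beta_j$, where $v\neq0$. Then $n|I_n|$ and its reciprocal are $O_P(1)$, and the same holds with the posterior standard deviation in place of $|I_n|$. Moreover,*

$$\sup_{t\in\mathbb R}P(t\in I_n)\to0 .$$

*(b) Let $\theta_0$ be any interior point of $\Theta$ at which some plane is active. With no condition on $\Theta^*$, the probability that the $mp$ coordinatewise credible intervals all cover the entries of $\theta_0$ tends to zero.*

In part (a), the value $t$ may be the best-fitting value in the working model. The failure of coverage therefore persists even if the interpolation bias is ignored.

### 3.3. Mixing time

We say that the covariates are *continuous* if $p\ge2$ and $P(x^Tv=0)=0$ for every $v\ne0$. In that case plane $j$ is active exactly when $q_j\ne q_{j-1}$. So some plane is active unless $q_0=q_1=\dots=q_m$.

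**Theorem 3.3.** *Suppose that Assumption 3.2 holds, that the covariates are continuous, and that every point of $\Theta^*$ is interior to $\Theta$ and has some active plane.*

*(a) Fix $\varepsilon>0$. With probability tending to one,*

$$t_{\rm mix}\ge\exp(n^{1/3-\varepsilon})$$

*simultaneously for all $\Pi$-invariant kernels on $\Theta$ in which each step either changes a single coordinate or has length at most $n^{-1/3-\varepsilon}$.*

*(b) Suppose also that $\Theta$ is a box with sides parallel to the axes, and that $\Lambda$ has a continuous, negative definite Hessian on $\Theta$. Then the LID sampler satisfies $t_{\rm mix}\le\exp\{n^{1/3}(\log n)^2\}$ with probability tending to one. Consequently,*

$$\frac{\log\log t_{\rm mix}}{\log n}\to\frac13\quad\text{in probability.}$$

Part (a) allows data-dependent tuning and does not require reversibility. It covers the sampler of [8], although its proposals can be long, and it covers exact random-scan Gibbs sampling.

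## 4. Examples for LID and other methods

### 4.1. Example 1

Let $y=x^Tb+(x^Tg)\epsilon$, where $\epsilon$ is standard normal and independent of $x$, and $x^Tg$ has a positive lower bound. Suppose that $x$, $\Theta$ and the prior are as in Assumption 3.2. This is the form of the simulation models in [8], with bounded covariates.

Take $\tau_k=k/(m+1)$ with $m\ge4$. At the true coefficients, $q_j-q_{j-1}$ is a nonzero multiple of $g$ whenever $1<j<m$ and $\tau_j\ne1/2$, because the second derivative of the normal quantile function is strictly increasing and odd about $1/2$. These planes are active. If the true coefficients are interior to $\Theta$, Theorem 3.2(b) shows that their simultaneous coverage tends to zero, even after a Bonferroni correction.

### 4.2. Example 2

Take $m=1$ and $\tau_1=\tau\ne1/2$, under Assumption 3.2 with continuous covariates. The jump is the nonzero constant $a=\log\{\tau/(1-\tau)\}$, so the plane is always active. With $F$ the conditional distribution function,

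$$\Lambda(\beta)=\text{const}-E(y-x^T\beta)^2/(2\sigma^2)+a\,EF(x^T\beta\mid x).$$

The maximizers are interior to any sufficiently large box. The Hessian is negative definite everywhere if $\sigma^2|a|\sup|\partial f/\partial y|<1$. All three theorems then apply. In particular, the mixing time is $\exp(n^{1/3+o_P(1)})$ even with two parameters and a strongly concave expected log-likelihood.

### 4.3. Other methods

Let $w=(x,s)$ with a label $s\in\{-1,1\}$, and let $\ell=-\eta\,1\{s\ne\operatorname{sign}(y-x^T\beta)\}$ for a fixed $\eta>0$. This gives the Gibbs posterior for linear classification (Jiang and Tanner [12]).

Suppose that conditions (i) and (ii) of Assumption 3.1 hold and that $E(xx^T;\mathcal W_0)$ is nonsingular. The jump is $-\eta s$, so the plane is active. The difference of two log-likelihoods is $\pm\eta$ between the two planes and zero elsewhere. Its conditional variance is therefore at least $c|\beta-\beta'|$, which gives (iv). By Theorem 3.1 the posterior has width $O_P(1/n)$. This is so even when the labels are fair coin tosses independent of $(x,y)$, and all classifiers are equally good.

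## 5. Conclusion

Under the conditions above, the width of the LID posterior is set by the jumps that interpolation introduces, and it does not measure the estimation error. The same jumps make the sampler slow. In the birth weight analysis of [8], the LID standard errors range from about one tenth to four fifths of the classical ones. This is consistent with our results, although an asymptotic theorem cannot establish the cause in one data set.

Our theorems keep $m$ fixed, so they do not conflict with the limit $m\to\infty$ studied in [8], and they do not concern the mean squared error of point estimates. The mixing bounds refer to the worst starting point. We have not determined the limiting shape of the posterior on the scale $1/n$.

## Appendix: Technical details

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or $L$, nor, in Section A.2, on the prior. We take $n$ large throughout.

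### A.1. Two constructions

**Chains of samples.** Let $S^-$ and $S^+$ be disjoint sets with the same probability $\lambda/n$. Fix a coupling $(z^-,z^+)$ of the conditional laws of $z$ given these sets.

A sample can be generated as follows. First decide which indices fall in $S^-\cup S^+$, say $N$ of them, and draw all the other observations. Put the $N$ indices in random order and give each an independent copy of $(z^-,z^+)$. For $0\le r\le N$, let $\omega_r$ be the sample in which the first $r$ of these indices take their value $z^+$ and the rest take $z^-$. If $J$ is conditionally $\operatorname{Binomial}(N,1/2)$, then $\omega_J$ has the law of the original sample. We call the replacement of one $z^-$ by its $z^+$ a *move*.

**Windows.** Fix a set $\mathcal W\subset\mathcal W_0$, a sign $\varsigma(w)\in\{-1,1\}$ for each $w\in\mathcal W$, a center $\xi\in\mathbb R^p$, and numbers $\delta,L>0$. For $w\in\mathcal W$ choose a lower and an upper interval of $y$, each of conditional probability $\delta L/n$, on which $ny-x^T\xi$ lies in

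$$(-3K\delta L,-2K\delta L)\quad\text{and}\quad(2K\delta L,3K\delta L),$$

respectively. We will always have $L=o(n)$, and $\xi/n$ will be within $O(L/n)$ of the component $\beta_j$ of some point of $\Theta$. These ranges of $y$ then lie in $[-R,R]$, and the intervals exist because $f\ge1/K$.

Let $S^+$ use the lower interval where $\varsigma(w)=1$ and the upper interval where $\varsigma(w)=-1$. Let $S^-$ use the other interval. Then $\lambda=\delta LP(\mathcal W)$, and we couple $z^-$ and $z^+$ so that they share $w$.

A move *crosses* plane $k$ of $\theta$ if $x^T\beta_k$ lies between the old and new values of $y$. By construction,

$$\begin{aligned}&\text{a move crosses plane }k\text{ if }|n\beta_k-\xi|\le2\delta L,\\ &\text{and does not cross it if }|x^T(n\beta_k-\xi)|>3K\delta L .\end{aligned}\tag{A.1}$$

Every move changes $M(\theta)$ by at most $2K$. If it crosses no plane, the change is $O(L/n)$. If it crosses plane $j$, the change is $\varsigma(w)a_j(\theta,w)+O(L/n)$.

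### A.2. Proof of Theorem 3.1

Condition on the indices and values of the observations outside $\mathcal Z_0$, and absorb their likelihood into the prior. Except with probability $e^{-cn}$, at least $cn$ observations remain, and they are independent with the law of $z$ given $\mathcal Z_0$. The prior is arbitrary, and rescaling $n$ by a bounded factor affects only the constants. After enlarging $K$, we may therefore assume that $P(\mathcal Z_0)=1$.

The first lemma gives a coarse localization, which lets us treat the jump as nearly constant. It does not use activity. Put $\rho=n^{-1/(40d+16)}$.

**Lemma A.1.** *There is a statistic $\theta^\circ\in\Theta$ such that the event*

$$\mathcal S=\{\Pi(|\theta-\theta^\circ|>\rho)\le e^{-n^{1/4}}\}$$

*has probability at least $1-C\rho$.*

**Proof.** Partition $\Theta$ into at most $C\rho^{-5d}$ cells of diameter at most $\rho^5$. Discard the cells of prior mass zero and mark a point in each of the others. Consider cells $Q,Q'$ whose marked points satisfy $|\theta-\theta'|\ge\rho/2$.

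Let $D$ be the centered version of $\ell(\theta;z)-\ell(\theta';z)$. It is bounded and has variance at least $c\rho^2$, so $ED_+=ED_-\ge c\rho^2$. Hence, for some $c_1>0$, both $\{D\ge c_1\rho^2\}$ and $\{D\le-c_1\rho^2\}$ have probability at least $c_1\rho^2$.

Remove from these two sets the points with $y$ within $K\rho^5$ of a plane of $\theta$ or $\theta'$. This costs probability $O(\rho^5)$. For the remaining points, $\ell(\cdot\,;z)$ varies by at most $K\rho^5$ on $Q$ and on $Q'$. Choose subsets $S^+$ and $S^-$ of the two remaining sets, each of probability $c_1\rho^2/2$, and couple them in any way.

Each move increases $\log\{\Pi(Q)/\Pi(Q')\}$ by at least $c\rho^2$. So this logarithm lies in $[-2n^{1/4},2n^{1/4}]$ for at most $Cn^{1/4}\rho^{-2}$ members of the chain. Each value of $J$ has conditional probability at most $CN^{-1/2}$, and $N\ge cn\rho^2$ except with probability $e^{-cn\rho^2}$. The logarithm therefore lies in that interval with probability at most $Cn^{-1/4}\rho^{-3}$. Summing over pairs of cells gives $Cn^{-1/4}\rho^{-10d-3}=C\rho$.

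Let $\theta^\circ$ be the marked point of the heaviest cell. Outside the exceptional event, every cell that meets $\{|\theta-\theta^\circ|>\rho\}$ has mass at most $e^{-2n^{1/4}}$. Summing over these cells proves the lemma. ∎

For $b\in\mathbb Z^p$, let $\mu_b=\Pi(n\beta_j\in b+[0,1)^p)$. Let $\hat b$ maximize $\mu_b$, with ties broken by a fixed rule. Then $\mu_{\hat b}\ge cn^{-p}$. Fix $A\ge3$ with $2/A\le\varepsilon$, put $t(r)=(\log r)^A$, and define

$$\mathcal G_L=\big\{\mu_b\le e^{-t(|b-\hat b|)}\mu_{\hat b}\ \text{ whenever }|b-\hat b|\ge L\big\}.$$

**Lemma A.2.** *There is a constant $L_0$ such that, for $L_0\le L\le3\rho n$,*

$$P(\mathcal S\cap\mathcal G_{2L}\cap\mathcal G_L^c)\le C(\log L)^A\,(L^{-1/2+1/A}+\rho).$$

**Proof.** *Step 1: labels.* By activity and compactness, there is $c_0>0$ such that

$$P(|a_j(\theta,w)|\ge c_0,\ |x^Tv|\ge c_0)\ge c_0$$

for all $\theta\in\Theta$ and all unit vectors $v$. Fix $\delta<c_0/(6K)$, so small that $a_j$ changes by at most $c_0/2$ when $\theta$ changes by at most $\delta$.

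A label $\alpha=(\bar\theta,v,\xi)$ has three components:

- a point $\bar\theta$ of a finite $\delta$-net of $\Theta$;
- a point $v$ of a finite $\delta$-net of the unit sphere;
- a point $\xi$ of the lattice $(\delta L/\sqrt p)\mathbb Z^p$.

Let $\mathcal A_\alpha$ be the event that $\mathcal S\cap\mathcal G_{2L}$ holds, that $|\theta^\circ-\bar\theta|\le\delta$ and $|\hat b-\xi|\le\delta L$, and that some $b$ satisfies

$$L\le|b-\hat b|<2L,\qquad\Big|\frac{b-\hat b}{|b-\hat b|}-v\Big|\le\delta,\qquad\mu_b>e^{-t(2L)}\mu_{\hat b}.\tag{A.2}$$

These events cover the event in the lemma. We keep only the labels for which $\mathcal A_\alpha$ is nonempty.

For each label, form windows centered at $\xi$, with

$$\mathcal W=\{|a_j(\bar\theta,w)|\ge c_0,\ |x^Tv|\ge c_0\},\qquad\varsigma(w)=\operatorname{sign}a_j(\bar\theta,w).$$

Then $\lambda$ is of order $L$ and does not depend on $\xi$.

Call $b$ *remote* if $|x^T(b'-\xi)|>3K\delta L$ for all $b'\in b+[0,1)^p$ and all $w\in\mathcal W$. This property depends on the label and not on the sample. For $L\ge\sqrt p/\delta$, any $b$ satisfying (A.2) on $\mathcal A_\alpha$ is remote, because

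$$|x^T(b'-\xi)|\ge L(c_0-K\delta)-2K\delta L>3K\delta L .$$

Put

$$u=L^{1/2+1/A},\qquad s=\lfloor\min(L^{1/2-1/A},\rho^{-1})\rfloor .$$

Let $\mathcal T_\alpha$ be the event that the numbers of observations in $S^+$ and in $S^-$ are both within $u$ of $\lambda$.

*Step 2: the effect of a few moves.* Suppose that $\omega_r\in\mathcal A_\alpha\cap\mathcal T_\alpha$, and let $\Pi,\theta^\circ,\mu_b,\hat b$ refer to $\omega_r$. For large $L_0$ we have $N-r\ge\lambda-u\ge s$. Make $i\le s$ further moves. Let $\Delta(\theta)$ be the resulting change in $M(\theta)$. Let $T$ be the sum of $|a_j(\theta^\circ,w)|$ over the moved observations, so that $T\ge c_0i/2$.

Since $\mu_{\hat b}>e^{-n^{1/4}}$, we have $|\xi/n-\beta_j^\circ|\le C\rho$. On the ball $|\theta-\theta^\circ|\le\rho$, a move can therefore cross only plane $j$. It adds $|a_j(\theta^\circ,w)|+O(\rho)$ to $M(\theta)$ if it does, and $O(\rho)$ if it does not. The errors total $O(s\rho)=O(1)$. Outside the ball, $\Delta\le2K/\rho\le n^{1/4}/2$.

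The new cube masses are proportional to the integrals $\mu_b'$ of $e^\Delta d\Pi$ over the cubes. By (A.1),

$$\mu'_{\hat b}\ge e^{T-C}\mu_{\hat b},\qquad
\mu'_b\le e^{T+C}\mu_b+e^{-n^{1/4}/2}\ \text{ for all }b,\qquad
\mu'_b\le e^{C}\mu_{\hat b}\ \text{ for remote }b.$$

For large $L_0$, the first two bounds and $\mathcal G_{2L}$ show that the new heaviest cube is within $2L$ of $\hat b$. Write $\mathcal E_\xi$ for the event that the heaviest cube is within $3L$ of $\xi$. Then

$$\omega_{r+i}\in\mathcal E_\xi\quad\text{for }0\le i\le s.\tag{A.3}$$

The first and third bounds show that every remote cube now has at most $e^{2C-T}$ times the largest mass. Hence, for a constant $C_1$,

$$\omega_{r+i}\notin\mathcal A_\alpha\quad\text{for }C_1t(2L)\le i\le s.\tag{A.4}$$

*Step 3: counting along the chain.* Condition on the chain, and let $I=\{r:\omega_r\in\mathcal A_\alpha\cap\mathcal T_\alpha\}$. Cover $I$ by disjoint blocks $\{r,\dots,r+s\}$, starting each block at the smallest element of $I$ not yet covered. By (A.4), a block contains at most $Ct(2L)$ elements of $I$. By (A.3), all its samples lie in $\mathcal E_\xi$.

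Within a block, successive probabilities of $J$ have ratio $1+O(u/L)$. Since $su\le L$, all probabilities in a block are within a constant factor of one another. Therefore

$$P(\mathcal A_\alpha\cap\mathcal T_\alpha)\le\frac{Ct(2L)}{s}\,P(\mathcal E_\xi).$$

A given sample lies in $\mathcal E_\xi$ for only a bounded number of labels. Thus

$$\sum_\alpha P(\mathcal A_\alpha\cap\mathcal T_\alpha)\le Ct(2L)/s.\tag{A.5}$$

*Step 4: atypical counts.* Let $N'$ be the count in one of the two windows. Samples conditioned on $N'=i$ and on $N'=i'$ can be coupled to differ in $|i-i'|$ observations. For $i'\le2\lambda$, this changes each ratio of cube masses by a factor of at most $e^{4K(i+2\lambda)}$.

Suppose that the first sample lies in $\mathcal A_\alpha$. Then $\mathcal G_{2L}$ forces the heaviest cube of the second sample to be within

$$R_i=3L+\exp[\{4K(i+2\lambda)\}^{1/A}]$$

of $\xi$. Since $P(N'\le2\lambda)\ge1/2$, averaging over $i'\le2\lambda$ gives

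$$P(\mathcal A_\alpha\mid N'=i)\le2P(|\hat b-\xi|\le R_i).$$

The sum of the right side over $\xi$ is at most $C(R_i/L)^p\le C\exp\{C(i+\lambda)^{1/A}\}$. For $|i-\lambda|>u$, Chernoff's inequality gives

$$P(N'=i)\le\exp\Big\{-\frac{(i-\lambda)^2}{2(i+\lambda)}\Big\}\le\exp\{-c(i+\lambda)^{2/A}\}.$$

Summing over these $i$, over the two windows, and over the finitely many pairs $(\bar\theta,v)$, we obtain $\sum_\alpha P(\mathcal A_\alpha\cap\mathcal T_\alpha^c)\le C/L$. Together with (A.5), this proves the lemma. ∎

We can now complete the proof of the theorem. On $\mathcal S$, a cube with $|b-\hat b|\ge3\rho n$ has mass at most $e^{-n^{1/4}}$, and it has mass zero if $|b-\hat b|>Cn$. So $\mathcal G_L$ holds on $\mathcal S$ for all $L\ge3\rho n$. For smaller $L\ge L_0$, sum Lemma A.2 over $L,2L,4L,\dots$ and use Lemma A.1. This gives

$$P(\mathcal G_L^c)\le CL^{-1/2+\varepsilon}+C\rho(\log n)^{A+1}.$$

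Take $\hat\beta_j=\hat b/n$. On $\mathcal G_{L/2}$, for $r\ge L\ge2\sqrt p$,

$$\Pi(n|\beta_j-\hat\beta_j|>r)\le\sum_{b\in\mathbb Z^p:\,|b|\ge r/2}e^{-(\log|b|)^A}\le Ce^{-(\log r)^2}.$$

Because $A\ge3$, the last inequality also absorbs the bounded rescaling of $n$ made at the start. Bounded values of $L$ or $n$ are covered by enlarging $C$. Integrating the tail bound gives the statement on standard deviations. ∎

### A.3. Proof of Theorem 3.2

Choose $R$ so that $|x^T\beta_k|\le R-1$ for all $k$, all $\theta\in\Theta$ and all $x$ in the support.

**Lemma A.3.** *Assumption 3.2 implies Assumption 3.1. Moreover, $\Lambda$ is Lipschitz and, with probability tending to one, for all $\theta,\theta'\in\Theta$,*

$$\big|M(\theta)-M(\theta')-n\{\Lambda(\theta)-\Lambda(\theta')\}\big|\le C\sqrt{n|\theta-\theta'|\log n}+C\log n.\tag{A.6}$$

**Proof.** Conditions (i)–(iii) of Assumption 3.1 are immediate. For (iv), let $V^2$ be the conditional variance, let $\nu$ be the corresponding conditional mean, and write $\hat f_\theta=e^{\ell(\theta;\cdot)}$. Since $f$ is bounded below,

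$$E\int_{-R}^R\{\ell(\theta;x,y)-\ell(\theta';x,y)-\nu\}^2dy\le CV^2 .$$

On $[R-1,R]$, the expression in braces is linear in $y$ with slope $x^T(\beta_m-\beta_m')/\sigma^2$. Hence $|\beta_m-\beta_m'|\le CV$, and similarly $|\beta_1-\beta_1'|\le CV$. It follows that $\int_{|y|>R}|\hat f_\theta-\hat f_{\theta'}|\,dy\le CV$.

The display also gives $E\int_{-R}^R|\hat f_\theta-e^\nu\hat f_{\theta'}|\,dy\le CV$. Both densities integrate to one, so $|e^\nu-1|\le CV$, and therefore $E\int|\hat f_\theta-\hat f_{\theta'}|\,dy\le CV$. The two densities are bounded below on $[-R,R]$, and their $\tau_k$-quantiles are $x^T\beta_k$ and $x^T\beta_k'$. Thus $E|x^T(\beta_k-\beta_k')|\le CV$ for every $k$, which proves (iv).

Next, for $|\theta-\theta'|\le r$,

$$|\ell(\theta;z)-\ell(\theta';z)|\le Cr(1+|y|)+C\sum_k1\{|y-x^T\beta_k|\le Kr\}.\tag{A.7}$$

Taking expectations shows that $\Lambda$ is Lipschitz.

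To prove (A.6), first consider $\ell\,1\{|y|\le R\}$. Its increments are bounded and have variance at most $C|\theta-\theta'|$. Bernstein's inequality gives the required bound for all pairs in a $1/n$-net of $\Theta$. It also shows that at most $C\log n$ observations lie within $K/n$ of any plane of any net point. By (A.7), the bound extends to all of $\Theta$.

Apart from a term free of $\theta$, the remaining part $\ell\,1\{|y|>R\}$ is a quadratic polynomial in $\theta$ whose coefficients have finite variance. Its centered sum has Lipschitz constant $O_P(\sqrt n)$, which suffices. ∎

We turn to part (a), and take $|v|=1$. Let $U_\delta$ be the closed $\delta$-neighborhood of $\Theta^*$. Choose $\delta$ so that $U_{3\delta}\subset\Theta$ and plane $j$ is active on $U_\delta$. By (A.6), $\Pi(U_\delta^c)\le e^{-cn}$ with probability tending to one.

*Upper bounds on the width.* These follow from Theorem 3.1, applied to the prior restricted to $U_\delta$.

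*Lower bounds on the width.* Let $u\in\mathbb R^d$ equal $v$ in block $j$ and zero elsewhere. If $|y_i|\le R$, then $\Pi$ is at most $e^{2K}$ times the posterior computed without $z_i$, and that posterior is independent of $z_i$. Hence $E\,\Pi(|y_i-x_i^T\beta_k|\le Kh)\le Ch$ for small $h>0$. By (A.7),

$$E\int_{U_\delta}|M(\theta+hu)-M(\theta)|\,\Pi(d\theta)\le Cnh .$$

Fix an integer $N$ and put $h=N^{-3}/n$. Let $G$ be the set of $\theta\in U_\delta$ such that $|M(\theta+ihu)-M(\theta)|\le1$ for $i=1,\dots,N$. Markov's inequality gives $E\,\Pi(U_\delta\setminus G)\le C/N$.

For an interval $I$ shorter than $h$, the $N$ translates of $G\cap\{v^T\beta_j\in I\}$ by $ihu$ are disjoint subsets of $\Theta$. Each has at least a constant multiple of the posterior mass of the original set, so that mass is at most $C/N$. Thus

$$E\sup_{|I|<h}\Pi(v^T\beta_j\in I)\le C/N+o(1).$$

Since $N$ is arbitrary, $1/(n|I_n|)=O_P(1)$. Chebyshev's inequality gives the same conclusion for the standard deviation.

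*Coverage.* Let $\Gamma(d\theta)=e^{M(\theta)}d\theta$ and $\bar v=(v,\dots,v)\in\mathbb R^d$. Given $t$ and $L$, define

$$D_h=\{\theta\in U_\delta+h\bar v:\ |v^T\beta_j-t-h|\le2L/n\},\qquad
\mathcal H_h=\{\Gamma(D_h)>\tfrac12\Gamma(U_{2\delta}+h\bar v)\}.$$

Suppose that the event of Theorem 3.1 for $U_\delta$ holds, that $\Pi(U_\delta^c)=o(1)$, and that $t\in I_n$. For large $L$ we then have $|t-v^T\hat\beta_j|\le L/n$, so

$$\Pi(D_0)\ge1-Ce^{-(\log L)^2}-o(1).$$

The prior density is bounded above and below, so this implies $\mathcal H_0$ when $L$ is large. It therefore suffices to show that $\sup_tP(\mathcal H_0)\to0$ for each fixed $L$, and then to let $L\to\infty$.

Take $h=5iL/n$ for $i=0,\dots,N-1$, with $N$ fixed. The sets $D_h$ are disjoint, and each lies in all of the sets $U_{2\delta}+h'\bar v$. So $\mathcal H_h$ implies $\Gamma(D_h)>\Gamma(D_{h'})$ for $h'\neq h$. The $N$ events $\mathcal H_h$ are therefore disjoint.

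The LID likelihood satisfies $\ell(\theta+h\bar v;x,y)=\ell(\theta;x,y-hx^Tv)$. Thus $\mathcal H_h$ occurs exactly when $\mathcal H_0$ occurs for the responses $y_i-hx_i^Tv$. The Fisher information is finite, so the squared Hellinger distance between the laws of the shifted and original samples is $O(nh^2)=o(1)$. Hence $P(\mathcal H_0)\le1/N+o(1)$ uniformly in $t$. This proves (a).

For part (b), let $U_\delta$ be a small closed ball about $\theta_0$, and let $j$ be a plane that is active on it. Apply Lemma A.1 on $\Theta$, after the conditioning described at the start of Section A.2. Outside an event of vanishing probability, simultaneous coverage implies $|\theta^\circ-\theta_0|=o(1)$, and hence $\Pi(U_\delta^c)=o(1)$. This concentration is the only consequence of the definition of $\Theta^*$ that the coverage argument used. That argument now applies with $v=e_1$ and with $t$ the corresponding entry of $\theta_0$. ∎

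### A.4. Proof of Theorem 3.3

For part (a), we modify the sample to create two peaks separated by a barrier of height about $\sqrt L$. The modification changes probabilities by only a bounded factor, and it is possible at order $\log n$ different scales $L$. This will show that samples with no barrier are rare.

We may assume that $\varepsilon<1/3$. Let $\mathcal L$ be the set of powers of 4 in $[n^{2/3-\varepsilon/2},n^{2/3}]$, so that $|\mathcal L|\ge c\log n$.

*Step 1: notation.* Let $U$ be a compact neighborhood of $\Theta^*$, interior to $\Theta$, in which every point has an active plane. Let $\hat\theta$ maximize $M$ over the grid $\Theta\cap n^{-1}\mathbb Z^d$.

Under (A.6), $M$ varies by $O(\log n)$ over distances $O(1/n)$. Every point of $\Theta$ is within $C/n$ of the grid, since $\Theta$ is convex with nonempty interior. So (A.6) implies

$$\hat\theta\in U,\qquad\sup_\Theta M\le M(\hat\theta)+C\log n.\tag{A.8}$$

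Write $\mathbf 1=(1,\dots,1)^T\in\mathbb R^p$. By compactness, there are $c_0>0$ and a finite partition of $U$ such that each piece has an index $j$, a set $\mathcal W$ with $P(\mathcal W)\ge c_0$, and signs $\varsigma(x)$ satisfying

$$\varsigma(x)a_j(\theta,x)\ge c_0,\qquad|x^T\mathbf 1|\ge c_0$$

for all $x\in\mathcal W$ and all $\theta$ in the piece.

The covariates are continuous, so $\sup_{|v|=1}P(|x^Tv|\le r)\to0$ as $r\to0$. Fix $\delta<c_0/(8K)$ such that, for every piece,

$$\sup_{|v|=1}P(|x^Tv|\le12K\delta\mid\mathcal W)\le c_0/(32mK).\tag{A.9}$$

The label $\alpha$ of $\theta\in U$ at scale $L$ consists of its piece and the point $\xi_1\in(\delta L/\sqrt p)\mathbb Z^p$ nearest to $n\beta_j$. Put $\xi_2=\xi_1+L\mathbf 1$. Form windows $S_r^\pm$ centered at $\xi_r$, for $r=1,2$. The four windows are disjoint because $c_0>6K\delta$. Define

$$V_r=\{\theta\in\Theta:\ |n\beta_k-\xi_r|\le L/4\text{ for some }k\},\qquad r=1,2.$$

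*Step 2: the bottleneck inequality.* Suppose that $\theta\in V_1$ through plane $k$, and $\theta'\in V_2$ through plane $k'$.

If $k=k'$, then $\theta$ and $\theta'$ differ by at least $L/(2n)>n^{-1/3-\varepsilon}$ in each of $p\ge2$ coordinates. If $k\ne k'$, then $|\beta_k-\beta'_{k'}|=O(L/n)$. Separation of the planes then shows that $\theta$ and $\theta'$ differ by at least a constant in both blocks $k$ and $k'$. In either case no permitted step joins them. In particular, $V_1$ and $V_2$ are disjoint.

Define the barrier

$$H=\max_{\alpha,L}\ \log\frac{\min\{\Pi(V_1),\Pi(V_2)\}}{\Pi(\Theta\setminus(V_1\cup V_2))},$$

where the maximum is over the finitely many labels and scales. Take a maximizing pair, and suppose by symmetry that $\Pi(V_1)\le1/2$.

A chain started from $\Pi(\cdot\mid V_1)$ has law at most $\Pi/\Pi(V_1)$ at all times. It can leave $V_1$ only by entering $\Theta\setminus(V_1\cup V_2)$, so it leaves within $t$ steps with probability at most $te^{-H}$. Thus $t_{\rm mix}\ge e^H/4$ for every permitted kernel. It remains to show that

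$$P(H\le n^{1/3-\varepsilon/4})\to0.\tag{A.10}$$

*Step 3: at least half the scales are good.* For a grid point $\theta\in U$, let $u\in\mathbb R^d$ equal $\mathbf 1$ in the block $j$ belonging to its piece, and zero elsewhere. Put

$$D_L(\theta)=2M(\theta)-M(\theta+Lu/n)-M(\theta-Lu/n).$$

Call $L$ *good* for $\theta$ if $D_L(\theta)\le B\sqrt L$ and each of the four window counts is within $B\sqrt L$ of $\lambda$. We claim that, for a large constant $B$, with probability tending to one, at least half of the scales in $\mathcal L$ are good for every grid point of $U$.

Write $\ell=h_m+\sum_k(h_{k-1}-h_k)1\{y\le x^T\beta_k\}$. The second derivatives of each $h_k$ in $\theta$ are bounded uniformly in $y$. Therefore $D_L(\theta)=\sum_ig_L(z_i)+O(L^2/n)$, where

$$g_L(z)=-\sum_\pm(h_{j-1}-h_j)(\theta\pm Lu/n;z)\,\big[1\{y\le x^T(\beta_j\pm L\mathbf 1/n)\}-1\{y\le x^T\beta_j\}\big].$$

The first-order terms in $Eg_L$ cancel, and $f$ is Lipschitz in $y$. So $Eg_L=O(L^2/n^2)$. Also $L^2/n\le\sqrt L$.

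For large $B$, a bad scale therefore requires

$$\Big|\sum_i\{g(z_i)-Eg\}\Big|\ge B\sqrt L/2$$

for one of five functions $g$, namely $g_L$ or the indicator of a window. Each of these is bounded and vanishes unless $|y-x^T\beta_j|\le CL/n$.

Suppose that more than half the scales are bad. Adding the corresponding functions $\pm g/\sqrt L$ gives a function $G$ with $\sum_i\{G(z_i)-EG\}\ge B|\mathcal L|/4$. For a given $\theta$ there are at most $11^{|\mathcal L|}$ possible functions $G$. Each satisfies $\|G\|_\infty=o(1)$ and

$$nEG^2\le C\sum_{L,L'\in\mathcal L}\frac{\min(L,L')}{\sqrt{LL'}}\le C|\mathcal L|.$$

By Bernstein's inequality, the total probability is at most $Cn^d11^{|\mathcal L|}e^{-cB^2|\mathcal L|}$. This tends to zero for large $B$, which proves the claim.

*Step 4: modifying the sample.* Let $\mathcal E_{\alpha,L}$ be the event that

- (A.6) holds,
- $\hat\theta$ has label $\alpha$ at scale $L$,
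- $L$ is good for $\hat\theta$, and
- $H\le\sqrt L$.

Put $s=\lceil4(B+2)\sqrt L/c_0\rceil$. Whenever the four counts are within $B\sqrt L$ of $\lambda$, select $s$ observations uniformly from each $S_r^-$ and move them to $S_r^+$. Call the result $\omega'$.

Given the original counts $N_r^\pm$, the sample $\omega'$ has the law of a sample conditioned on the counts $N_r^\pm\pm s$. The ratio of the multinomial probability of the old counts to that of the new counts is at most

$$\prod_{r=1}^2\Big(\frac{N_r^++s}{N_r^--s}\Big)^s\le(1+C/\sqrt L)^{2s}\le C .$$

Consequently, for every event $\mathcal F$,

$$P(\mathcal E_{\alpha,L},\ \omega'\in\mathcal F)\le CP(\mathcal F).\tag{A.11}$$

Given the counts, the covariates of the moved observations are independent, with the law of $x$ given $\mathcal W$. Apply (A.9) and the Vapnik–Chervonenkis inequality for slabs. Except with probability $Ce^{-cs}$, at each center and for all unit vectors $v$,

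$$\text{at most }c_0s/(16mK)\text{ moved observations satisfy }|x^Tv|\le12K\delta.\tag{A.12}$$

*Step 5: the modified posterior has two peaks.* Assume $\mathcal E_{\alpha,L}$ and (A.12), and let $M'$ be the log-likelihood of $\omega'$. Put $\theta^{(1)}=\hat\theta$ and $\theta^{(2)}=\hat\theta+Lu/n$. The point $\hat\theta-Lu/n$ is on the grid, so $M(\hat\theta-Lu/n)\le M(\hat\theta)$. Since $L$ is good, this gives $M(\theta^{(2)})\ge M(\hat\theta)-B\sqrt L$.

The ball of radius $1/n$ about $\theta^{(r)}$ lies in $V_r$. By (A.1), on this ball all $s$ moves at $\xi_r$ cross plane $j$, and the moves at the other center cross no plane. The errors total $O(sL/n)=O(1)$. So on both balls

$$M'\ge M(\hat\theta)-B\sqrt L+c_0s-C\log n .$$

Now let $\theta\notin V_1\cup V_2$. By (A.1), a move at $\xi_r$ can cross plane $k$ only if $|x^Tv|\le12K\delta$, where $v$ is the direction of $n\beta_k-\xi_r$. By (A.12), at most $c_0s/(8K)$ moves cross a plane, and each adds at most $2K$. With (A.8), this gives

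$$M'(\theta)\le M(\hat\theta)+c_0s/4+C\log n .$$

The two balls have prior mass at least $cn^{-d}$. Under $\omega'$, each of $V_1$ and $V_2$ therefore has at least $e^{\sqrt L}$ times the mass of the complement of their union. On the other hand, $2s$ moves increase $H$ by at most $8Ks$. So, for a constant $C_2$, the sample $\omega'$ belongs to

$$\mathcal F_{\alpha,L}=\{\Pi(V_1\cup V_2)\ge1/2,\ \ \sqrt L\le H\le C_2\sqrt L\}.$$

*Step 6: counting.* A given sample lies in only a bounded number of the events $\mathcal F_{\alpha,L}$. Indeed, the value of $H$ leaves a bounded number of possible scales. At each scale, a point of $\Theta$ lies in $V_1\cup V_2$ for a bounded number of labels, so only a bounded number of these sets can have mass at least $1/2$.

There are polynomially many pairs $(\alpha,L)$, and $s$ is at least a positive power of $n$. By (A.11) and Step 5,

$$\sum_{\alpha,L}P(\mathcal E_{\alpha,L})\le C\sum_{\alpha,L}\{P(\mathcal F_{\alpha,L})+e^{-cs}\}\le C .$$

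By Step 3, the left side is at least $\tfrac12|\mathcal L|\{P(H\le n^{1/3-\varepsilon/4})-o(1)\}$. Since $|\mathcal L|\to\infty$, this proves (A.10) and part (a).

*Proof of part (b).* Assume (A.6), and let $\theta^*$ be the unique maximizer of $\Lambda$. Put $r=|\theta-\theta^*|$ and $g(\theta)=\Lambda(\theta^*)-\Lambda(\theta)$. Then $cr^2\le g(\theta)\le Cr^2$ and $|\nabla\Lambda(\theta)|\le Cr$.

By concavity, some coordinate $i$ satisfies $\partial_i\Lambda(\theta)(\theta_i^*-\theta_i)\ge g(\theta)/d$. For this coordinate, $|\theta_i^*-\theta_i|\ge cr$. Change it by a fraction between $\eta$ and $2\eta$ of $\theta_i^*-\theta_i$, where $\eta$ is a small constant. The new point stays in the box, and Taylor's theorem shows that $\Lambda$ increases by at least $cg(\theta)$.

If $r\ge1/n$, such a step is proposed with probability at least $c/n$. By (A.6), it changes $M$ by at least

$$cnr^2-C\sqrt{nr\log n}-C\log n\ \ge\ -Cn^{1/3}(\log n)^{2/3}.$$

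It is therefore proposed and accepted with probability at least $\exp\{-Cn^{1/3}(\log n)^{2/3}\}$. Each such step reduces $g$ by a fixed factor. After at most $C\log n$ of them, the chain is in the cube $Q=\theta^*+[-1/n,1/n]^d$.

Within $Q$, the function $M$ varies by $O(\log n)$. So the density of changing any given coordinate to any value that keeps the chain in $Q$ is at least $n^{-C}$. Extend each path by steps inside $Q$ to a common length $T=O(\log n)$, ending with one update of every coordinate. Then, for all $\theta\in\Theta$,

$$\mathcal K^T(\theta,\cdot)\ge\exp\{-Cn^{1/3}(\log n)^{5/3}\}\operatorname{Uniform}(Q).$$

Doeblin's inequality gives $t_{\rm mix}\le CT\exp\{Cn^{1/3}(\log n)^{5/3}\}$, which is at most $\exp\{n^{1/3}(\log n)^2\}$ for large $n$. ∎
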